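# The Number of Estimable Derivatives in the Deconvolution Problem with Gaussian Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded continuous density is observed through Gaussian error of known variance. We find the minimax mean squared error for the $k$-th derivative of the observed density at a point, up to factors depending neither on $k$ nor on the sample size $n$. When no common bound is imposed on the densities, we also find the exact asymptotic constants for $k=o(\log n)$ and for $k\ge(1-o(1))\log n$. The data cease to improve the worst-case error at $k=\log n+O(\sqrt{\log n})$, and the transition is described by the norm of a Hankel operator.

Key words : Deconvolution; Density derivatives; Minimax lower bound; Hermite polynomials; Hankel operator.

## 1. INTRODUCTION

Deconvolution by differentiation recovers a density from contaminated data by summing derivatives of the observed density. The data $Y_1,\dots,Y_n$ are independent copies of
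$$Y=X+Z,$$
where $Z$ is $N(0,\sigma^2)$ with $\sigma$ known, and $X$ is independent of $Z$ with an unknown bounded continuous density $f$. If $g$ is the density of $Y$, then $f(x)$ is the Abel sum of $\sum_j(-\sigma^2/2)^jg^{(2j)}(x)/j!$. The method therefore needs estimates of $g^{(k)}(x)$ for orders $k$ growing with $n$. We ask how accurate any such estimate can be.

The series goes back to Eddington (1913), and Rooney (1957) justified its Abel summation. Carroll and Hall (1988) and Fan (1991) found the logarithmic minimax rates for $f$ itself. Masry and Rice (1992) and Cho and Park (1996) inserted kernel estimates of the derivatives into the series. Cho and Park bounded the derivatives of every order, suggested taking $n$ terms, and concluded from simulations that many derivatives are needed. Golubev and Levit (1996) studied efficient estimation for analytic distributions, and Zhang (1997) used Fourier cut-off estimators for normal mixtures. Kim (2014) showed that the minimax integrated squared error for $g$ has order $\sqrt{\log n}/n$, and Kim and Guntuboyina (2022) treated several dimensions. Butucea and Tsybakov (2008) obtained sharp constants when the bias dominates, while Butucea and Comte (2009) and Pensky (2017) considered general linear functionals. In these minimax results the target stays fixed as $n$ grows. We know of no earlier lower bound in this model for derivatives of growing order.

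Theorem 2.6 gives the order of the risk for all $k$ at once. Theorems 2.7 and 2.8 give the exact constants over all bounded continuous densities, except when $k/\log n$ has a limit point in $(0,1)$. It follows that an estimator can have maximal risk negligible beside that of the estimate zero if and only if $(k-\log n)/\sqrt{\log n}\to-\infty$. Section 3 applies this to the scheme of Cho and Park.

## 2. ESTIMATOR AND LOWER BOUND

By translation and scaling we take $x=0$ and $\sigma=1$. For general $\sigma$ the risks are multiplied by $\sigma^{-2k-2}$, and the bound $B$ below becomes $\sigma B$. Let $\varphi$ be the standard normal density, so that $g=f*\varphi$. For $0<B\le\infty$, let $\mathcal F_B$ be the class of bounded continuous densities with $f\le B$. Put
$$\theta_k(f)=(f*\varphi)^{(k)}(0),\qquad R_B(n,k)=\inf_{\hat\theta}\sup_{f\in\mathcal F_B}E(\hat\theta-\theta_k(f))^2,\qquad R=R_\infty ,$$
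where the infimum is over all estimators. The estimate zero has maximal risk $M_k^2$ over $\mathcal F_\infty$, where $M_k=\|\varphi^{(k)}\|_\infty$.

Limits are taken along arbitrary sequences of pairs $(n,k)$ with $n\to\infty$. We write
$$\ell=\log n,\quad T=\sqrt\ell,\quad m_k(t)=t^ke^{-t^2/2},\quad \psi^*(y)=\int\psi(s)e^{isy}ds,$$
and use the last notation for measures too. Then $m_k(T)^2=\ell^k/n$, and Fourier inversion gives
$$\theta_k(f)=\frac1\pi\,\mathrm{Re}\Big\{(-i)^k\int_0^\infty m_k(t)f^*(t)\,dt\Big\}.\tag{2.1}$$
The Cauchy densities $P_\lambda(x)=\lambda/\{\pi(\lambda^2+x^2)\}$ satisfy
$$P_\lambda\le\max(\lambda/\Lambda,\Lambda/\lambda)P_\Lambda,\qquad P_\lambda*\varphi\ge P_\lambda/5\ \text{ if }\lambda\ge1.\tag{2.2}$$
The second inequality holds because $P_\lambda(x-u)\ge P_\lambda(x)/3$ for $|u|\le1$.

**Lemma 2.1.** (a) For $t>0$ and $t+u>0$,
$$m_k(t+u)\le m_k(t)\exp\{(k/t-t)u-u^2/2\}.$$
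If $t^2\ge k$ and $u\ge0$, the reverse inequality holds with $u^2$ in place of $u^2/2$.

(b) As $k\to\infty$, we have $M_k^2\sim\pi^{-1}(k/e)^k$ and, uniformly in $x$,
$$\varphi^{(k)}(x)=M_k\{e^{-x^2/4}\cos(\sqrt k\,x+k\pi/2)+o(1)\}.$$

**Proof.** Part (a) follows from $(\log m_k)''(t)=-1-k/t^2$. The same identity shows that $m_k(\sqrt k+u)/m_k(\sqrt k)\to e^{-u^2}$, and by (a) this ratio is at most $e^{-u^2/2}$. Now apply dominated convergence in $\varphi^{(k)}(x)=\pi^{-1}\mathrm{Re}\{i^k\int_0^\infty m_k(t)e^{itx}dt\}$. ∎

Next we need the extremal theorems of Szegő and of Nehari (1957) in a convenient form. The facts on Hardy spaces used here are in Garnett (1981). For $b\in L^1(0,\infty)$, let $H_b$ be the operator on $L^2(0,\infty)$ with kernel $b(s+t)$. For a bounded integrable $w\ge0$, put $\mathcal E(w)=\exp\int P_1\log w$.

**Proposition 2.2.** (a) We have
$$\inf_{\alpha\in C_c(0,\infty)}\int\Big|\frac1{1+iy}+\alpha^*(y)\Big|^2w(y)\,dy=\pi\mathcal E(w).$$

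(b) If $w\ge cP_1$ for some $c>0$, then
$$\sup_{\psi\in C_c^\infty(-\infty,0)}\frac{|\int e^s\psi(s)ds|^2}{\int|\psi^*|^2/w}\ge\frac{\mathcal E(w)}{4\pi}.$$

(c) With $b$ extended by zero, $\inf_{\alpha\in C_c(-\infty,0)}\|b^*+\alpha^*\|_\infty\le\|H_b\|$.

**Proof.** (a) The functions $\alpha^*$ are dense in $H^2$ of the upper half-plane, so we may minimize over $h$ in that space. The map $\zeta=(1+iy)/(1-iy)$ carries $P_1dy$ to the uniform law on the circle. It carries the functions $(1+iy)h$ onto the functions $\zeta H(\zeta)$, with $H$ in $H^2$ of the disc. The integral becomes $\pi\int|1+\zeta H|^2wP_1dy$. By Szegő's theorem, the infimum of the last integral is the geometric mean $\mathcal E(w)$.

(b) Let $O$ be the outer function in the lower half-plane with $|O|^2=w$ on the line, and put $Q=O/(1+iy)$. Then $|Q(-i)|^2=\mathcal E(w)/4$ and $\int|Q|^2/w=\pi$. Moreover $Q=\psi_0^*$, where $\psi_0$ lies in the Sobolev space $W^{1,2}(\mathbb R)$ and vanishes on $(0,\infty)$. Hence $\psi_0$ is a $W^{1,2}$ limit of functions in $C_c^\infty(-\infty,0)$. Since $Q(-i)=\int e^s\psi_0(s)ds$ and $1/w\le C(1+y^2)$, the numerator and denominator both converge.

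(c) By the Hahn–Banach theorem in $C_0(\mathbb R)$, the infimum equals $|\int b^*d\mu|$ for a measure with $\|\mu\|\le1$ and $\mu^*=0$ on $(-\infty,0)$. By the F. and M. Riesz theorem and the factorization of $H^1$ functions, $\mu^*=u_1*u_2$ with $u_1,u_2\in L^2(0,\infty)$ and $\|u_1\|_2\|u_2\|_2\le1$. Thus $|\int b^*d\mu|=|\iint b(s+t)u_1(s)u_2(t)\,ds\,dt|\le\|H_b\|$. ∎

We now define the estimator. Let $\phi_n(t)=n^{-1}\sum_je^{itY_j}$. For $U>0$ and a complex measure $\nu$ of compact support, put
$$\hat\theta=\frac1\pi\mathrm{Re}\Big\{(-i)^k\Big(\int_0^Ut^k\phi_n(t)\,dt+\int\phi_n\,d\nu\Big)\Big\}=\frac1n\sum_{j=1}^nK(Y_j),\tag{2.3}$$
where $K(y)$ is obtained by writing $e^{ity}$ for $\phi_n(t)$. The choice $\nu=0$ gives the usual cut-off estimator. For large $k$ the frequencies near $U$ dominate, as in van Es and Uh (2005), and we shall place $\nu$ there.

**Proposition 2.3.** (a) The variance of $\hat\theta$ is at most $n^{-1}\int K^2g$, and
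$$|E\hat\theta-\theta_k(f)|\le\frac1\pi\sup_x\Big|\int_U^\infty m_k(t)e^{itx}dt-\int e^{-t^2/2}e^{itx}d\nu(t)\Big|.\tag{2.4}$$

(b) If $k<\ell$, $U=T$ and $\nu=0$, the maximal risk is at most
$$\frac{\ell^k}{n}\Big\{\min\Big(\frac{\sqrt\ell}{\pi\sqrt{2\pi}\,(2k+1)},\ \frac{\ell}{\pi^2(k+1)^2}\Big)+\frac{\ell}{\pi^2(\ell-k)^2}\Big\}.\tag{2.5}$$

**Proof.** Part (a) follows from (2.1) and $E\phi_n(t)=e^{-t^2/2}f^*(t)$. For the variance in (b), use $g\le(2\pi)^{-1/2}$ together with
$$\|K\|_2^2=\frac{T^{2k+1}}{\pi(2k+1)},\qquad\|K\|_\infty\le\frac{T^{k+1}}{\pi(k+1)}.$$
For the bias, Lemma 2.1(a) gives $\int_U^\infty m_k\le m_k(U)/(U-k/U)$ whenever $U^2>k$. ∎

The lower bounds come from one-dimensional subfamilies, as in Donoho and Liu (1991).

**Lemma 2.4.** Let $f_0\pm p\in\mathcal F_B$. Put $g_0=f_0*\varphi$, $q=p*\varphi$ and $J=\int q^2/g_0$. If a linear functional takes the value $\Delta$ at $p$, then its minimax risk over $\mathcal F_B$ is at least $\Delta^2(1-J)^{2n}$. If $nJ\to\infty$, the risk is also at least $(1-o(1))\Delta^2/(nJ)$.

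**Proof.** Let $L_\pm$ be the sample densities and $\theta_\pm$ the values of the functional under $f_0\pm p$. Since $\int(g_0^2-q^2)^{1/2}\ge1-J\ge0$, every estimator satisfies
$$2|\Delta|(1-J)^n\le\int(|\hat\theta-\theta_+|+|\hat\theta-\theta_-|)\sqrt{L_+L_-}.$$
The Cauchy–Schwarz inequality gives the first bound.

The family $g_0+\vartheta q$, $|\vartheta|\le\epsilon$, has Fisher information at most $J/(1-\epsilon)$. The van Trees inequality (Gill and Levit 1995), with prior $\epsilon^{-1}\cos^2(\pi\vartheta/2\epsilon)$, bounds the risk below by $\Delta^2/\{nJ/(1-\epsilon)+\pi^2/\epsilon^2\}$. Let $\epsilon\to0$ slowly. ∎

To construct $p$, take $\psi\in C_c^\infty(\mathbb R)$ and $S,\lambda>0$. Write $t_s=S+s/\lambda$ and
$$W_r(x)=\frac1\lambda\mathrm{Re}\Big\{(-i)^k\int\psi(s)e^{rt_s^2/2}e^{it_sx}ds\Big\},\qquad r=-1,0,1.$$
Then $W_1*\varphi=W_0$, $W_0*\varphi=W_{-1}$, and
$$W_r^{(k)}(0)=\frac1\lambda\mathrm{Re}\int\psi(s)\,t_s^k\,e^{rt_s^2/2}ds.\tag{2.6}$$

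**Lemma 2.5.** Let $T$ be any number at least 1, and put $\rho=T/\lambda$. Suppose that $0<t_s\le DT$ on the support of $\psi$. Then $\int W_r=0$ and $|W_0|\le CP_\lambda$. If $r=\pm1$ and $r(T-t_s)\ge d/\lambda>0$ on the support, then
$$|W_r|\le Ce^{rT^2/2}e^{-d\rho/4}P_\lambda.$$
Here $C$ depends only on $d$, $D$ and the $L^1$ norms of $\psi,\psi',\psi''$.

**Proof.** The Fourier transform of $W_r$ vanishes near zero, so $\int W_r=0$. For the bounds, apply $(1+y^2)|\chi^*(y)|\le\|\chi\|_1+\|\chi''\|_1$ with $\chi(s)=\psi(s)e^{rt_s^2/2}$ and $y=x/\lambda$. For $r=\pm1$, the two differentiations cost a factor at most $C(1+\rho)^2$, while $rt_s^2\le rT^2-d\rho$. ∎

We can now find the order of the risk.

**Theorem 2.6.** Let $0<B\le\infty$. For all $n\ge55$ and $k\ge0$, with implied constants depending only on $B$,
$$R_B(n,k)\asymp\begin{cases}\dfrac{\ell^{k+1/2}}{n(k+1)},&k\le\sqrt\ell,\\[3mm]\dfrac{\ell^{k+1}}{n\min(k,\ell-k)^2},&\sqrt\ell<k<\ell-\sqrt\ell,\\[3mm](k/e)^k,&k\ge\ell-\sqrt\ell.\end{cases}$$

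**Proof.** The upper bounds follow from (2.5) and $R_B\le M_k^2$. For the lower bounds we take $f_0=P_\Lambda$, where $\Lambda=\max(\lambda,1,1/B)$ and $\lambda$ is chosen below. If $\int p=0$, $|p|\le f_0$ and $J\le1/(2n)$, then $f_0\pm p\in\mathcal F_B$, and Lemma 2.4 gives $R_B\ge\theta_k(p)^2/4$.

(i) Let $k\le\ell/2$. Take $S=T$, $\lambda=(k+\frac12)/T$, a fixed smooth probability density $\psi$ on $[-\frac14,-\frac18]$, and $p=aW_1$. Since $\Lambda/\lambda\le C(1+\rho)$, Lemma 2.5 and (2.2) give
$$|p|\le Ca\sqrt n\,P_\Lambda,\qquad J\le Ca^2\int P_\lambda^2/P_\Lambda\le Ca^2\Lambda/\lambda.$$
So $a=c\{\lambda/(n\Lambda)\}^{1/2}$ is admissible for a small constant $c$. On the support of $\psi$ we have $t_s^k\ge\frac34T^k$. Hence (2.6) gives $R_B\ge c'\ell^k/(n\lambda\Lambda)$, as required.

(ii) Let $\ell/2<k\le\ell$. Take $S=T$, $\lambda=\max\{1,(\ell-k)/T\}$, a fixed smooth probability density $\psi$ on $[1,2]$, and $p=aW_0$. Then $|p|\le CaP_\Lambda$ and $|q|\le Can^{-1/2}P_\Lambda$, so a small constant $a$ is admissible. Lemma 2.1(a) gives $m_k(t_s)\ge e^{-6}m_k(T)$, and hence $R_B\ge c\,m_k(T)^2/\lambda^2$. If $k\ge\ell-\sqrt\ell$, then $\lambda=1$ and $T-\sqrt k\le1$, so that $m_k(T)\ge e^{-1}(k/e)^{k/2}$.

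(iii) Let $k>\ell$. Repeat (ii) with $\sqrt k$ in place of $T$ and with $\lambda=1$. The bound on $q$ remains true because $e^{-k}\le1/n$. ∎

We turn to the exact constants, first for low orders. Put $G(0)=(2\pi)^{-1/2}$ and
$$G(\kappa)=\sup_F\exp\int P_\kappa\log(F*\varphi),\qquad\kappa>0,$$
where $F$ ranges over probability measures. By (2.2), $G(\kappa)>0$. The case of fixed $k$ below is of a classical type and is included for completeness.

**Theorem 2.7.** (a) If $k/\sqrt\ell\to\kappa\in[0,\infty)$, then
$$R(n,k)\sim G(\kappa)\,\frac{\ell^{k+1/2}}{\pi(2k+1)\,n}.$$

(b) If $k/\sqrt\ell\to\infty$ and $k/\ell\to0$, then
$$R(n,k)\sim\frac{\ell^{k+1}}{8\pi^2k^2\,n}.$$

**Proof.** Put $\lambda=(k+\frac12)/T$, and set $\kappa=\infty$ in case (b). Then $\lambda\to\kappa$ and $\rho=T/\lambda\to\infty$.

*Upper bound.* For $\kappa=0$ it follows from (2.5). Otherwise $k\to\infty$. Take $U^2=\ell+\sqrt\rho$, so that $U^{2k+1}\sim T^{2k+1}$ and $e^{-U^2/2}=o(n^{-1/2})$. Fix a complex measure $\alpha$ with compact support in $[0,\infty)$. Let $\nu$ be $U^k/\lambda$ times the image of $\alpha$ under $s\mapsto U+s/\lambda$. By (2.4) the bias is
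$$O\{m_k(U)(1/T+1/\lambda)\}=o(T^kn^{-1/2}/\lambda).$$

Substitute $t=U+s/\lambda$ in (2.3). Since $k/(U\lambda)\to1$, dominated convergence gives, uniformly in $y$,
$$K(y)=\frac{U^k}{\pi\lambda}\Big[\mathrm{Re}\{(-i)^ke^{iUy}A(y/\lambda)\}+o(1)\Big],\qquad A(y)=\frac1{1+iy}+\alpha^*(y).$$
The functions $A$ and $A'$ are bounded, and $\|g'\|_1\le\|\varphi'\|_1$. Integration by parts therefore gives $\int e^{2iUy}A(y/\lambda)^2g(y)dy=O(1/U)$. Hence, uniformly in $f$,
$$E(\hat\theta-\theta_k)^2\le\frac{\ell^k}{2\pi^2\lambda^2n}\Big\{\int|A(y/\lambda)|^2g(y)\,dy+o(1)\Big\}.\tag{2.7}$$
For $\kappa=\infty$, let $\alpha$ be the point mass $-\frac12$ at zero. Then $|A|\equiv\frac12$, which proves the upper bound in (b).

For $0<\kappa<\infty$, let $\alpha$ have a density in $C_c(0,\infty)$. Then $A(y/\lambda)\to A(y/\kappa)$ uniformly. The quantity
$$V(\alpha,F)=\int|A(y/\kappa)|^2(F*\varphi)(y)\,dy$$
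is convex and $L^1$-continuous in $\alpha$. Since $A$ vanishes at infinity, it is linear and continuous in $F$ on the vaguely compact convex set of subprobability measures. The minimax theorem of Sion (1958), followed by Proposition 2.2(a) with $w(y)=\kappa(F*\varphi)(\kappa y)$, gives
$$\inf_\alpha\sup_FV=\sup_F\inf_\alpha V=\pi\kappa G(\kappa).$$
Together with (2.7) this proves the upper bound in (a).

*Lower bound.* If $\kappa=\infty$, take $f_0=P_\lambda$. Otherwise fix $\epsilon\in(0,1)$ and a probability measure $F$, and take $f_0=(1-\epsilon)F*\varphi_\epsilon+\epsilon P_1$, where $\varphi_\epsilon$ is the $N(0,\epsilon^2)$ density. In the latter case
$$g_0\ge(1-\epsilon)(1+\epsilon^2)^{-1/2}F*\varphi,\qquad g_0\ge\epsilon P_1/5.\tag{2.8}$$

Passing to subsequences, we may suppose that $k$ is constant or tends to infinity. Fix a nonzero $\psi\in C_c^\infty(-\infty,0)$, supported in $(-k-\frac12,0)$ if $k$ is constant. Take $S=T$, $a=\rho/\sqrt n$ and $p=aW_1$, so that $q=aW_0$. By Lemma 2.5 and (2.2), $|p|\le C\rho^2e^{-d\rho/4}f_0\le f_0$ for large $n$. By (2.6),
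$$\Delta=\theta_k(p)=\frac{aT^k}{\lambda}\mathrm{Re}\int e_k\psi,\qquad e_k(s)=\Big(1+\frac{s}{k+1/2}\Big)^k1_{(-k-1/2,\,0)}(s).$$
The formulas for $J$ below show that $nJ\to\infty$. Thus $R\ge(1-o(1))\Delta^2/(nJ)$.

Suppose first that $\kappa=0$. Plancherel's formula gives $\int q^2=\pi a^2\|\psi\|_2^2/\lambda$, while $\int x^2q^2=O(a^2\lambda)$. As $1/g_0$ is continuous and $O(1+x^2)$, it follows that $J\sim\int q^2/g_0(0)$. For real $\psi$ we obtain
$$\frac{\Delta^2}{J}\sim\frac{\ell^kg_0(0)}{\pi\lambda}\cdot\frac{(\int e_k\psi)^2}{\|\psi\|_2^2}.$$
Both $e_k$ and its limit $e^s1_{s<0}$ have squared $L^2$ norm $\frac12$. So the limit of the last factor can be made arbitrarily close to $\frac12$. Let $F$ be the point mass at zero, and let $\epsilon\to0$ in (2.8).

Suppose next that $\kappa>0$. The functions $w_n(y)=\lambda g_0(\lambda y)$ satisfy $w_n\ge cP_1$. They converge pointwise to $w(y)=\kappa g_0(\kappa y)$ if $\kappa<\infty$, and to $w=P_1$ if $\kappa=\infty$. By dominated convergence and the Riemann–Lebesgue lemma,
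$$\frac J{a^2}=\int\frac{[\mathrm{Re}\{(-i)^ke^{iT\lambda y}\psi^*(y)\}]^2}{w_n(y)}\,dy\ \to\ \frac12\int\frac{|\psi^*|^2}{w}.$$
Multiply $\psi$ by a constant so that $\int e^s\psi(s)ds\ge0$. Proposition 2.2(b) then yields
$$\liminf\ n\lambda^2\ell^{-k}R(n,k)\ge\mathcal E(w)/(2\pi).$$
For $\kappa=\infty$ we have $\mathcal E(P_1)=1/(4\pi)$. For finite $\kappa$, (2.8) lets us bring $\mathcal E(w)$ arbitrarily close to $\kappa G(\kappa)$. ∎

For high orders the bias dominates. Let $\gamma(z)$ be the norm of the operator on $L^2(0,\infty)$ with kernel
$$\pi^{-1/2}\exp\{-(s+t-z/2)^2\}.$$
After a translation, this is the compression to $(-z/4,\infty)$ of the operator on $L^2(\mathbb R)$ with kernel $\pi^{-1/2}e^{-(s+t)^2}$, whose norm is 1. Hence $\gamma$ is positive and nondecreasing, and $\gamma(+\infty)=1$. Also $\gamma(-\infty)=0$, because $\|H_b\|\le\|b\|_1$. The use of a Hankel norm for a real approximation problem recalls the Carathéodory–Fejér method of Gutknecht and Trefethen (1982).

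**Theorem 2.8.** Put $z_n=(k-\ell)/\sqrt\ell$.

(a) If $k/\ell\to1$ and $z_n\to-\infty$, then
$$R(n,k)\sim\frac{\ell^{k+1}}{4\pi^2(\ell-k)^2\,n}.$$

(b) If $z_n\to z\in(-\infty,+\infty]$, then
$$R(n,k)\sim\gamma(z)^2M_k^2\sim\frac{\gamma(z)^2}{\pi}\Big(\frac ke\Big)^k.$$

(c) Along any sequence, $R(n,k)/M_k^2\to0$ if and only if $z_n\to-\infty$. The same holds for each $R_B$.

**Proof.** In case (a) put $\lambda=-z_n$ and $b(s)=e^{-s}$. In case (b) with finite $z$, put $\lambda=1$ and $b(s)=e^{zs-s^2}$. In both cases $\rho=T/\lambda\to\infty$, and
$$b_n(s)=m_k(T+s/\lambda)/m_k(T)\to b(s)$$
locally uniformly. Lemma 2.1(a) supplies an integrable majorant on $[-1,\infty)$. Restricting $b$ to $(0,\infty)$, we shall prove that
$$R(n,k)^{1/2}\sim\frac{m_k(T)}{\pi\lambda}\|H_b\|.\tag{2.9}$$
In case (a), $H_b$ has rank one and norm $\frac12$. In case (b), $\|H_b\|=\sqrt\pi\,e^{z^2/4}\gamma(z)$ and $m_k(\sqrt k)/m_k(T)\to b(z/2)=e^{z^2/4}$. So (2.9) gives both assertions.

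*Upper bound.* Fix $\epsilon\in(0,\frac13)$. By Proposition 2.2(c), choose $\alpha\in C_c(-\infty,0)$ with $\|b^*+\alpha^*\|_\infty\le\|H_b\|+\epsilon$. In (2.3) take
$$U=T-\rho^{-1/2}/\lambda,\qquad d\nu(t)=-m_k(T)\,\alpha(\lambda(t-U))\,e^{t^2/2}dt.$$
By (2.4) the bias is at most
$$\frac{m_k(T)}{\pi\lambda}\sup_y\Big|\int_0^\infty b_n(s-\rho^{-1/2})e^{isy}ds+\alpha^*(y)\Big|\le\frac{m_k(T)}{\pi\lambda}\{\|H_b\|+\epsilon+o(1)\}.$$
Since $T^2-U^2\ge\sqrt\rho$ and $\nu$ is eventually supported in $(0,U)$,
$$\|K\|_\infty\le\frac{T^{k+1}}{k+1}+\frac{CT^k}{\lambda}e^{-\sqrt\rho/2}=o(T^k/\lambda).$$
So the variance is negligible.

*Lower bound.* Choose real $u_1,u_2\in C_c^\infty(0,\infty)$ of unit $L^2$ norm with $\int b\,(u_1*u_2)\ge\|H_b\|-\epsilon$. Put $\psi_1=(u_1*u_2)/(2\pi)$ and $h=\psi_1^*$. Plancherel's formula gives $\|h\|_1\le1$.

Fix $N\ge2$, and let $\Phi_N(u)=1+2\sum_{j=1}^{N-1}(1-j/N)\cos ju\ge0$ be the Fejér kernel. Write $u(x)=Tx-k\pi/2+\arg h(x/\lambda)$ and $h_j=|h|e^{ij\arg h}$. Define
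$$\begin{aligned}p_0(x)&=\frac{|h(x/\lambda)|}{2\lambda}\{\Phi_N(u(x))-\Phi_N(u(x)+\pi)\}\\&=\frac2\lambda\sum_{j<N,\ j\text{ odd}}\Big(1-\frac jN\Big)\mathrm{Re}\{(-i)^{jk}e^{ijTx}h_j(x/\lambda)\}.\end{aligned}$$
Bounding the difference of the two Fejér kernels by their sum, we get $\|p_0\|_1\le1+o(1)$ from the Riemann–Lebesgue lemma.

For odd $j\ge3$, replace $h_j$ by a fixed $\psi_j^*$ with $\psi_j\in C_c^\infty(\mathbb R)$ and $\|h_j-\psi_j^*\|_1\le\epsilon/N$. This is possible because such functions are dense in $L^1$. Divide the resulting sum by $1+3\epsilon$ and call it $p$. Then $\|p\|_1\le1-\epsilon$ for large $n$. We take
$$f_0=|p|+(1-\|p\|_1)P_\lambda.$$

Each term of $p$ is a function $W_0$ with $S=jT$. For large $n$, all its frequencies $t_s$ lie between $T+d/\lambda$ and $NT$, for a fixed $d>0$. Lemma 2.5 shows that $f_0\pm p\in\mathcal F_\infty$ and $|q|\le Cn^{-1/2}e^{-d\rho/4}P_\lambda$. Since $g_0\ge\epsilon P_\lambda/5$, we have $nJ\to0$.

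The terms with $j\ge3$ have $t_s\ge2T$, where $m_k(t_s)=o(m_k(T))$ by Lemma 2.1(a). Hence (2.6) gives
$$\theta_k(p)=\frac{2(1-1/N)}{1+3\epsilon}\,\frac{m_k(T)}{\lambda}\Big\{\int b\,\psi_1+o(1)\Big\}.$$
By Lemma 2.4, $R\ge(1-o(1))\theta_k(p)^2$. Letting $\epsilon\to0$ and $N\to\infty$ proves (2.9).

*Remaining cases.* The risk $R(n,k)$ is nonincreasing in $n$. For $k\to\infty$ and a fixed real $z'$, put $n'=\lceil\exp(k-z'\sqrt k)\rceil$. We have shown that $R(n',k)/M_k^2\to\gamma(z')^2$.

If $z_n\to+\infty$, then $n\le n'$ eventually. Letting $z'\to+\infty$ and using $R\le M_k^2$ completes (b).

If $z_n\to-\infty$ and $k\to\infty$, then $n\ge n'$ eventually, and letting $z'\to-\infty$ gives $R/M_k^2\to0$. Bounded $k$ is covered by (2.5). The converse in (c) follows from (b) along a subsequence. Finally, $R_B\asymp R$ by Theorem 2.6. ∎

## 3. APPLICATION

Here we return to the scheme of Cho and Park (1996). Their estimator aims at the truncated Abel sum
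$$S_{v,\tau}(f)=\sum_{j=0}^{v}\frac{(-\tau/2)^j}{j!}\,\theta_{2j}(f).$$
When the damping is weak, we can say exactly how many terms the sample supports.

**Theorem 3.1.** Let $0<B\le\infty$ and $0<\tau_n\le1$, with $(1-\tau_n)\log n$ bounded. Some estimator of $S_{v_n,\tau_n}(f)$ has mean squared error tending to zero uniformly over $\mathcal F_B$ if and only if
$$\frac{2v_n-\log n}{\sqrt{\log n}}\to-\infty.$$

**Proof.** Let $N_\mu$ be a Poisson variable with mean $\mu$. If the condition holds, estimate each term as in Proposition 2.3(b). The expression in braces in (2.5) is $O(1)$ for $\sqrt\ell<k\le2v_n$, and $O(\sqrt\ell)$ for $k\le\sqrt\ell$. By Minkowski's inequality, the root mean squared error is at most
$$C\Pr(N_{\ell/2}\le v_n)+C\ell^{1/4}\Pr(N_{\ell/2}\le\sqrt\ell/2).$$
Both terms tend to zero by Chebyshev's inequality.

If the condition fails, then $2v_n\ge\ell-C\sqrt\ell$ along a subsequence. Use $f_0$ and $p=aW_0$ from step (ii) of Theorem 2.6, with $\lambda=1$ and with $k=0$ in the definition of $W_0$. A small constant $a$ is still admissible, and
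$$S_{v_n,\tau_n}(p)=a\int\psi(s)\,e^{-(1-\tau_n)t_s^2/2}\Pr(N_{\tau_nt_s^2/2}\le v_n)\,ds.$$
Here $t_s\le T+2$. The exponential factor is bounded below by assumption, and the probability is bounded below by the central limit theorem. Lemma 2.4 completes the proof. ∎

In particular, for the choice $v_n=n$ and $\tau_n=1-(\log n)^{-\beta}$ suggested by Cho and Park, no estimator of the truncated sum is uniformly consistent in mean square when $\beta\ge1$.

Their individual derivative estimates use a probability density as kernel. This restriction loses all but a vanishing fraction of the estimable orders.

**Theorem 3.2.** Let $K_n$ be any probability densities, with the bandwidth absorbed, that have bounded continuous derivatives of orders $0,\dots,k$. If $\tilde\theta=n^{-1}\sum_jK_n^{(k)}(-Y_j)$ has maximal risk $o(M_k^2)$ over $\mathcal F_\infty$, then $k=o(\log n)$.

**Proof.** Suppose that $k\ge c\ell$ along a subsequence. Choose $x_k\to0$ with $\sqrt k\,x_k+k\pi/2\in2\pi\mathbb Z$. Since $\tilde\theta$ is bounded for each $n$, its risk bound extends by approximation to the constant $X=-x_k$. There the target is $\varphi^{(k)}(x_k)\sim M_k$, so $E\tilde\theta\sim M_k$.

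Let $\xi$ have density $K_n$. Integration by parts and Lemma 2.1(b) give, for each fixed positive integer $r$,
$$\int K_n^{(k)}(y)\varphi(x_k-ry)\,dy=r^kM_k\{E\,e^{-r^2\xi^2/4}\cos(r\sqrt k\,\xi)+o(1)\}.\tag{3.1}$$
For $r=1$ the left side is $E\tilde\theta$, so the expectation on the right tends to 1. Hence $\xi\to0$ and $\cos(\sqrt k\,\xi)\to1$ in probability. The expectation in (3.1) therefore tends to 1 for every $r$.

Now $\varphi(x_k-ry)\le e^{x_k^2/2}\varphi(x_k-y)$, and $\varphi(x_k-y)$ is the density of $-Y$. It follows that $E|K_n^{(k)}(-Y)|\ge(1-o(1))r^kM_k$. For $r\ge2$ this gives $\mathrm{Var}\,\tilde\theta\ge(1-o(1))r^{2k}M_k^2/n$. Taking $r^{2c}\ge e$ yields a contradiction. ∎

The simulations of Cho and Park use derivatives up to order six with $n=200$ and $n=400$, for which $\log n$ is 5.3 and 6.0. To the extent that the asymptotic results are a guide, six is already at the worst-case threshold, whatever the value of $\sigma$. Each further term of the series requires a sample about $e^2$ times as large.

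## 4. DISCUSSION

We have found the order of the minimax risk for every derivative of a density observed with Gaussian error. For $k=o(\log n)$ the constant comes from a variance problem, solved by Szegő's theorem. For $k\sim\log n$ it comes from a bias problem, solved by Nehari's theorem. In both ranges the linear estimators (2.3), or the estimate zero beyond the threshold, come arbitrarily close to the constant.

We have not determined the constant when $k/\log n$ tends to a point of $(0,1)$, where bias and variance are comparable. The exact constants also refer to $\mathcal F_\infty$, and for a fixed finite $B$ we have proved only the order and the thresholds. All lower bounds concern the worst case, so they do not exclude better performance at a particular smooth density.
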